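# An oracle inequality for tuning the square-root Lasso with an arbitrary operator and isotropic noise of unknown level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of the regularisation parameter of the square-root Lasso for a linear inverse problem with $m$ data, corrupted by isotropic (e.g. Gaussian white) noise of unknown norm $\delta$. Let $\rho$ be the smallest data-space error that any value of the parameter achieves, and fix $\beta\in(0,1]$. We devise a scale-invariant randomised iteration which, for every operator and every object, returns with high probability a square-root Lasso solution with data-space error at most $(1+\beta+4\rho/\delta)\rho+O(\beta^{-1}\delta\sqrt{(\log m)/m})$, provided that $\rho\le\delta/4$ and $m$ is large. The iteration also estimates $\delta$ accurately enough for the discrepancy principle. For fixed $\beta$, the order of the additive term cannot be improved. If arbitrary estimators of the exact data are allowed and $\rho/\delta$ stays away from one, the worst-case price of not knowing $\delta$ is exactly the factor $(1-\rho^2/\delta^2)^{-1/2}$, up to an additive $o(\delta)$ as $m\to\infty$. The oracle inequality extends to the group square-root Lasso and to other convex penalties.

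## 1. Introduction

We study the recovery of an object $f^\dagger$, belonging to a real Hilbert space $\mathcal F$, from $m\ge2$ noisy measurements
$$g=Af^\dagger+e, \tag{1}$$
where $A:\mathcal F\to\mathbb R^m$ is a bounded linear operator. The noise level $\delta=\|e\|>0$ is unknown. We assume that the noise is *isotropic*: its direction $u=e/\delta$ is uniform on the unit sphere and independent of $\delta$. Gaussian white noise of any variance is the main example.

Let $\{\varphi_\gamma\}$ be an orthonormal basis in which $f^\dagger$ is expected to be sparse, and put $\|f\|_1=\sum_\gamma|(f,\varphi_\gamma)|$. Two standard estimates are the minimisers of
$$\|Af-g\|^2+\tilde\mu\|f\|_1\qquad\text{and}\qquad\Phi_\mu(f)=\|Af-g\|+\mu\|f\|_1, \tag{2}$$
the Lasso [1] and the square-root Lasso [2, 3]. The second is scale invariant, and in statistics it is called pivotal because $\mu$ can be set without knowing the noise variance.

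Boccacci, De Mol and Loris [4], who analysed the SQRT-ISTA iteration for $\Phi_\mu$, suggest that this could ease the choice of the parameter in inverse problems. They also point out that the pivotal guarantees rest on restricted isometry, null-space or restricted eigenvalue hypotheses, which imaging operators seldom satisfy. This leads to our question. For an *arbitrary* operator, can a scale-invariant rule choose the parameter from the data alone, as well as one could knowing both $\delta$ and $f^\dagger$? No fixed $\mu$ achieves this (see Section 4). Some assumption on the noise is to be expected, in view of Bakushinskii's veto [5].

To make the question precise, we introduce the trade-off curve of a vector $y\in\mathbb R^m$,
$$d_t(y)=\min_{\|f\|_1\le t}\|Af-y\|,\qquad t\ge0, \tag{3}$$
and denote by $f^t$ a minimiser for $y=g$. The vector $Af^t$ is unique, being a projection onto a compact convex set. Every minimiser of either function in (2) is an $f^t$. Conversely, $f^t$ minimises $\Phi_\mu$ when $-\mu\le0$ is a subgradient of the convex function $t\mapsto d_t(g)$. The best data-space error over all parameters is therefore
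$$\rho=\min_{t\ge0}\|Af^t-Af^\dagger\|. \tag{4}$$

Our main result, Theorem 1, concerns an iteration that uses only $A$, $g$, one random vector and an accuracy parameter $\beta\in(0,1]$. If $m$ is large and $\rho\le\delta/4$, then with high probability, after logarithmically many steps, it selects solutions $f_k=f^{t_k}$ with
$$\|Af_k-Af^\dagger\|\le\Big(1+\beta+4\frac\rho\delta\Big)\rho+\frac C\beta\,\delta\sqrt{\frac{\log m}{m}}, \tag{5}$$
where $C$ is an absolute constant. Nothing is assumed on the conditioning of $A$, on the number of unknowns or on the sparsity of $f^\dagger$. The condition $\rho\le\delta/4$ says that regularisation, ideally tuned, removes a fair part of the noise. The quantity $\delta/\sqrt m$ is the size of the noise on a single measurement.

For linear estimators, results of this kind go back to the analysis of generalised cross-validation [6]. For the Lasso, the closest work we know is that of Baraud, Giraud and Huet [7], surveyed in [8]. It allows an arbitrary matrix and an unknown variance. Its bound has a multiplicative constant and an additive term that grows with the number of selected variables and with the logarithm of the number of unknowns. Bellec and Zhang [9] select among finitely many convex estimators when the variance is known. Cross-validation and its relatives have been analysed for random designs [10, 11] and, up to logarithmic factors, for specific estimators [12]. We are not aware of an earlier inequality with leading constant close to one for an unknown noise level and an arbitrary operator. The origins of our criterion are given in Remark 1.

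In Section 2 we derive the iteration, prove (5), deduce a bound in the object space and examine optimality. Section 3 treats the group square-root Lasso and other penalties, and Section 4 concludes.

## 2. An iterative choice of the regularisation parameter

### 2.1. Derivation of the algorithm

SQRT-ISTA, like the scaled Lasso [3], updates an estimate $\sigma_k$ of the noise level by setting it equal to the current residual. The residual is too small when the solution fits part of the noise. We correct for this by observing how the residual responds to additional noise.

Suppose first that we could amplify the noise by a factor $n$. The function $n\mapsto d_t(Af^\dagger+ne)^2-n^2\delta^2$ is concave, and its tangent at $n=1$ takes the value $\|Af^t-Af^\dagger\|^2$ at $n=0$ (see Lemma 1). We replace this tangent by the secant through $n=1$ and $n=1+\beta$. We cannot amplify $e$, but adding an independent isotropic vector of length $\sqrt{\beta(2+\beta)}\,\delta$ has nearly the same effect on its distribution.

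We therefore draw, once and for all, a uniform unit vector $v\in\mathbb R^m$ independent of $e$, and set
$$Q_t(s)=d_t(g)^2+s^2-\tfrac12\big[d_t(g+sv)^2+d_t(g-sv)^2\big], \tag{6}$$
$$\Psi(t,\sigma)=d_t(g)^2+\frac1\beta\,Q_t\big(\sqrt{\beta(2+\beta)}\,\sigma\big). \tag{7}$$
We expect that $\Psi(t,\delta)\approx\delta^2+\|Af^t-Af^\dagger\|^2$. The minimiser in $t$ should then be a good parameter, and the minimum should estimate $\delta^2$. This suggests the iteration
$$t_{k+1}\in\arg\min_{t\ge0}\Psi(t,\sigma_k),\qquad\sigma_{k+1}^2=\Psi(t_{k+1},\sigma_k),\qquad f_{k+1}=f^{t_{k+1}}, \tag{8}$$
started from $\sigma_0=\|g\|$. The minimum exists because $d_t(y)$ is continuous in $t$ and, the data space being finite-dimensional, constant for large $t$. We take the smallest minimiser.

**Remark 1.** For least squares on a subspace of dimension $j$, the analogue of $Q_t(s)$ has mean $s^2j/m$. Then (7) is Mallows' criterion with $2+\beta$ in place of $2$, and the fixed point of (8) is the corresponding version of Rice's criterion [13]. Estimating the amount of overfitting by perturbing the data is an idea found in [14, 15, 16, 17], and antithetic perturbations are used in [18]. In those works the noise level is an input, known or estimated separately.

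**Remark 2.** The proof of Theorem 1 allows the minimisation in (8) to be carried out only up to an additive tolerance $\sigma_k^2/m$. Only the values of $t$ with $d_t(g)\le\sigma_k$ matter, and $\Psi(t,\sigma)-(1+1/\beta)d_t(g)^2$ is nondecreasing in $t$. It therefore suffices to try the previous parameter and a grid along which $d_t(g)^2$ decreases in steps of $\beta\sigma_k^2/(2m)$. This grid has $O(m/\beta)$ points.

### 2.2. Convergence properties

The first property holds for all data.

**Proposition 1.** *The function $Q_t(s)$ is nonnegative and nondecreasing in $s\ge0$. The sequence $\{\sigma_k\}$ defined by (8) is nonincreasing and hence converges. If $g$ is multiplied by $c>0$, so are $\sigma_k$, $t_k$ and $Af_k$.*

*Proof:* The function $\|y\|^2-d_t(y)^2=\max_{\|f\|_1\le t}[2(y,Af)-\|Af\|^2]$ is convex in $y$. The quantity $Q_t(s)$ is its mean value at $g\pm sv$ minus its value at $g$. Thus $Q_t$ is even, convex and zero at $s=0$, which gives the first claim.

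Since $Q_0=0$, we have $\sigma_1^2\le\Psi(0,\sigma_0)=\sigma_0^2$. The map $\sigma\mapsto\min_t\Psi(t,\sigma)$ is nondecreasing, so $\sigma_{k+1}\le\sigma_k$ by induction. The last claim follows from $d_{ct}(cy)=c\,d_t(y)$. ∎

To locate the limit we need two lemmas on projections. Let $K\subset\mathbb R^m$ be nonempty, closed and convex, with projection $p_K$. We put $\ell_K(y)=\|p_K(y)\|$, $w_K(y)=(y,p_K(y))$ and
$$F_K(y)=\operatorname{dist}(y,K)^2-\|y\|^2=\min_{h\in K}\big[\|h\|^2-2(y,h)\big]=\ell_K(y)^2-2w_K(y). \tag{9}$$

**Lemma 1.** *For all $y$ and all $n\ge0$,*
$$0\le F_K(y)-F_K(ny)-2(n-1)w_K(y)\le(n-1)^2\ell_K(y)^2 .$$

*Proof:* Write $p,\ell,w$ for the values at $y$. Taking $h=p$ in (9) gives $F_K(ny)\le\ell^2-2nw$, which is the left inequality. Every $h\in K$ satisfies $(y-p,h-p)\le0$, that is, $(y,h)\le w+(p,h)-\ell^2$. Hence
$$\|h\|^2-2n(y,h)\ge\|h-np\|^2-n^2\ell^2+2n\ell^2-2nw\ge\ell^2-2nw-(n-1)^2\ell^2 ,$$
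which is the right inequality. ∎

**Lemma 2.** *Let $K\subset K'$ and $D=F_K-F_{K'}$. Then $\|p_K-p_{K'}\|^2\le D$, and $\sqrt D$ is 1-Lipschitz.*

*Proof:* Since $p_K(y)\in K'$, we have $\|y-p_K(y)\|^2\ge\|y-p_{K'}(y)\|^2+\|p_K(y)-p_{K'}(y)\|^2$. This is the first claim. The function $D$ is continuously differentiable with $\nabla D=2(p_{K'}-p_K)$, so $\|\nabla D\|\le2\sqrt D$. Thus $\sqrt{D+c}$ is 1-Lipschitz for every $c>0$, and we let $c\to0$. ∎

We use Lévy's concentration inequality [19, Theorem 5.1.4]. There is an absolute constant $c_0>0$ such that every 1-Lipschitz function $\psi$ on the unit sphere of $\mathbb R^m$ satisfies
$$\mathbb P\big(|\psi(u)-\mathbb E\psi(u)|>r\big)\le2\exp(-c_0mr^2). \tag{10}$$

The next lemma says that all directions in the plane of $u$ and $v$ look alike, simultaneously for a whole nested family of sets. Its proof follows the pattern of Milman's proof of Dvoretzky's theorem. For a single convex set, the concentration of the error of the projection is due to Chatterjee [20].

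**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $\{K_t\}$ be a fixed increasing family of nonempty closed convex sets, indexed by real numbers. Write $\ell_t,w_t,F_t$ for the associated functions. Let $\alpha\in(0,1)$ and $\varepsilon=C_0\sqrt{\log(m/\alpha)/m}$. With probability at least $1-\alpha$, we have $|(u,v)|\le\varepsilon$ and*
$$|\ell_t(y)-\ell_t(u)|\le\varepsilon,\qquad\max\{|F_t(y)-F_t(u)|,\ |w_t(y)-w_t(u)|\}\le\varepsilon(\ell_t(u)+\varepsilon) \tag{11}$$
*for all unit vectors $y\in\operatorname{span}(u,v)$ and all $t$ with $\ell_t(u)\le m$.*

*Proof:* Put $r=\varepsilon/14$. We take $C_0$ so large that $r\ge m^{-1/2}$ and $\exp(-c_0mr^2)\le(\alpha/m)^{12}$.

We may discard the sets that do not meet the closed ball of radius $m$. For the others, $\operatorname{dist}(u,K_t)^2\le4m^2$. Sort them into at most $5m^3$ classes according to the integer part of $r^{-2}\,\mathbb E\operatorname{dist}(u,K_t)^2$.

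For a given class, let $K^-$ be the intersection of its sets and $K^+$ the closure of their union. Both are closed and convex, and $K^-$ is nonempty by compactness. The distances to $K^-$ and $K^+$ are the supremum and the infimum of the distances to the sets of the class. By monotone convergence, $D=F_{K^-}-F_{K^+}$ satisfies $\mathbb ED(u)\le r^2$.

Let $\bar\ell=\mathbb E\ell_{K^-}(u)$. We attach to the class the three functions $\sqrt D$, $\ell_{K^-}$ and
$$\tilde F(y)=\min\{\|h\|^2-2(y,h):\ h\in K^-,\ \|h\|\le\bar\ell+2r\}.$$
Their Lipschitz constants are at most $1$, $1$ and $2(\bar\ell+2r)$.

Let $(u,u^\perp)$ be the orthonormalisation of $(u,v)$. For each fixed $\phi$, the point $\cos\phi\,u+\sin\phi\,u^\perp$ is uniform on the sphere. Take $\lceil\pi/r\rceil\le5m$ equally spaced angles, so that the corresponding points form an $r$-net of this great circle. Apply (10) to each function of each class at each net point, and also to $(u,v)$. The total failure probability is at most $152\,m^4(\alpha/m)^{12}\le\alpha$.

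Outside the failure event, on the whole circle, each function differs from its mean by at most $2r$ times the stated Lipschitz bound. On the circle we thus have $\sqrt D\le3r$ and $|\ell_{K^-}-\bar\ell|\le2r$. In particular $F_{K^-}=\tilde F$ there, and this function oscillates by at most $8r(\bar\ell+2r)$.

For $K_t$ in the class, Lemma 2 gives $\|p_{K_t}-p_{K^-}\|^2\le F_{K^-}-F_t\le9r^2$ on the circle. Hence $|\ell_t-\bar\ell|\le5r$, and
$$|\ell_t(y)-\ell_t(u)|\le10r,\qquad|F_t(y)-F_t(u)|\le8r(\ell_t(u)+7r)+9r^2 .$$
Finally, $w_t=(\ell_t^2-F_t)/2$ gives $|w_t(y)-w_t(u)|\le14r\,\ell_t(u)+83r^2$. These bounds imply (11). ∎

In the proofs below we condition on $\delta$ and, by scale invariance, take $\delta=1$. We apply Lemma 3 to the sets
$$K_t=\{Af-Af^\dagger:\ \|f\|_1\le t\}$$
and call $\mathcal E$ the resulting event. With these sets, $\ell_t(u)=\|Af^t-Af^\dagger\|$, $|w_t(u)|\le\ell_t(u)$, and
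$$d_t(g)^2=1+F_t(u),\qquad Q_t(s)=F_t(u)-\tfrac12\big[F_t(u+sv)+F_t(u-sv)\big]. \tag{12}$$
Lemma 1 now extends the information from the unit circle to perturbations of any size.

**Lemma 4.** *Assume $\varepsilon\le1$. On $\mathcal E$, let $\ell=\ell_t(u)\le m$ and $w=w_t(u)$. For every $s\ge0$,*
$$Q_t(s)=2\nu w+R+E,\qquad0\le R\le(s^2-2\nu)(\ell+\varepsilon)^2,\qquad|E|\le(1+2s)\,\varepsilon(\ell+\varepsilon), \tag{13}$$
*where $\nu$ satisfies*
$$\sqrt{1+(1-\varepsilon^2)s^2}\le1+\nu\le\sqrt{1+s^2}. \tag{14}$$

*Proof:* Write $u\pm sv=n_\pm u_\pm$ with unit vectors $u_\pm$, and put $\nu=(n_++n_-)/2-1$. By Lemma 1,
$$F_t(u)-F_t(u\pm sv)=[F_t(u)-F_t(u_\pm)]+2(n_\pm-1)w_t(u_\pm)+R_\pm ,$$
with $0\le R_\pm\le(n_\pm-1)^2\ell_t(u_\pm)^2$. We average over the two signs and use (11) together with $|n_\pm-1|\le s$. The mean of $n_\pm^2$ is $1+s^2$, so the mean of $(n_\pm-1)^2$ is $s^2-2\nu$. This proves (13) and the upper bound in (14).

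With $b=(u,v)$, the number $n_\pm$ is the length of the planar vector $(1\pm sb,\ s\sqrt{1-b^2})$. The triangle inequality then gives the lower bound in (14). ∎

From now on we assume that $m$ is large enough for
$$\eta:=\frac\varepsilon\beta=\frac{C_0}\beta\sqrt{\frac{\log(m/\alpha)}m}\le\frac1{30}. \tag{15}$$
Our choice of $C_0$ ensures $1/m\le\eta^2$. The two parts of the next proposition show that the iterates cannot fall much below the noise level and that they approach it geometrically.

**Proposition 2.** *On $\mathcal E$, write $\sigma^2=1+\Delta$, $\ell=\ell_t(u)$ and $L=\ell+\eta$.*

*(i) If $\Delta\ge-\eta$, then either $\Psi(t,\sigma)\ge4$ or*
$$\Psi(t,\sigma)-1\ge(\ell-5\eta)^2-30\eta^2 .$$

*(ii) If $\Delta\ge0$ and $\ell\le1/4$, then*
$$\Psi(t,\sigma)-1+\sigma^2/m\le(1+\beta)(L+5\eta)^2+\tfrac52L\Delta .$$

*Proof:* If $d_t(g)\ge2$, then $\Psi\ge4$ by Proposition 1. Otherwise $\ell<3$, and Lemma 4 applies with $s^2=\beta(2+\beta)(1+\Delta)$. Put $\lambda=\nu/\beta$. By (7), (9), (12) and (13),
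$$\Psi(t,\sigma)-1=\ell^2+2(\lambda-1)w+\frac R\beta+\frac E\beta,\qquad\frac{|E|}\beta\le(1+2s)\eta L. \tag{16}$$
The function $z\mapsto(\sqrt{1+\beta(2+\beta)z}-1)/\beta$ is increasing and concave, and it fixes $0$ and $1$. It therefore lies between $\min(z,1)$ and $\max(z,1)$. Since $\varepsilon^2\le\eta$, (14) gives
$$\min\{1,(1-\eta)(1+\Delta)\}\le\lambda\le\max\{1,1+\Delta\}. \tag{17}$$

(i) As $\Psi$ is nondecreasing in $\sigma$, it suffices to treat $\Delta=-\eta$. Then $|\lambda-1|\le2\eta$ and $1+2s\le5$. By (16),
$$\Psi-1\ge\ell^2-4\eta\ell-5\eta(\ell+\eta)\ge(\ell-5\eta)^2-30\eta^2 .$$

(ii) We have $R/\beta\le[\beta+(2+\beta)\Delta-2(\lambda-1)]L^2$ and $1+2s\le2+s^2\le5+3\Delta$. Hence
$$\Psi-1\le(1+\beta)L^2+(2+\beta)\Delta L^2+2(\lambda-1)(w-L^2)+(5+3\Delta)\eta L .$$
By (17), the third term is at most $2\Delta(L-L^2)$ if $\lambda\ge1$, and at most $4\eta L$ if $\lambda<1$. Moreover, $\sigma^2/m\le(1+\Delta)\eta L$. Therefore
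$$\Psi-1+\sigma^2/m\le(1+\beta)L^2+10\eta L+(2+\beta L+4\eta)L\Delta .$$
Since $L\le0.3$ and $\eta\le1/30$, the last bracket is at most $5/2$. ∎

We can now prove the main result.

**Theorem 1.** *Let $A$ be any bounded operator and $f^\dagger$ any object, and let the noise be isotropic. Let $\beta\in(0,1]$ and $\alpha\in(0,1)$ satisfy (15). With probability at least $1-\alpha$, the iteration (8), carried out exactly or with tolerance $\sigma_k^2/m$, has the following properties.*

*(i) For all $k$, $\ \sigma_k^2\ge(1-30\eta^2)\delta^2$.*

*(ii) If $\rho\le\delta/4$, put $\bar\rho=(1+\beta+4\rho/\delta)\rho$. Then, for all $k\ge4\log(m\|g\|^2/\delta^2)$,*
$$\|Af_k-Af^\dagger\|\le\bar\rho+32\,\eta\delta\qquad\text{and}\qquad\sigma_k^2\le\delta^2+(\bar\rho+21\,\eta\delta)^2 .$$

*Proof:* We work on $\mathcal E$, with $\delta=1$. Put $\Delta_k=\sigma_k^2-1$ and $\Delta_k^+=\max(\Delta_k,0)$.

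By Proposition 2(i), $\Psi(t,\sigma)\ge1-30\eta^2\ge1-\eta$ for every $t$ whenever $\sigma^2\ge1-\eta$. Since $\sigma_0^2=\Psi(0,1)$, assertion (i) follows by induction.

For (ii), apply Proposition 2(ii) at a parameter attaining (4), with $\Delta=\Delta_k^+$ and $L=\rho+\eta$. As $\Psi$ is nondecreasing in $\sigma$, this gives
$$\Delta_{k+1}^+\le(1+\beta)(L+5\eta)^2+\tfrac52L\,\Delta_k^+ .$$
Here $\frac52L\le\frac34$, so
$$\Delta_k^+\le\frac{(1+\beta)(L+5\eta)^2}{1-\frac52L}+\Big(\frac34\Big)^k\|g\|^2 .$$
For the stated values of $k$, the last term is at most $1/m\le\eta^2$. By convexity, $(1-\frac52L)^{-1/2}\le1+4L$ for $0\le L\le0.3$. Using $\rho\le1/4$ and $\eta\le1/30$, we obtain
$$\sqrt{\Delta_k^+}\le\sqrt{1+\beta}\,(\rho+6\eta)(1+4\rho+4\eta)+\eta\le\sqrt{1+\beta}\,\big[(1+4\rho)\rho+14\eta\big]+\eta\le\bar\rho+21\eta .$$
This is the bound on $\sigma_k$.

Since $\bar\rho+21\eta\le1.45$, we have $\Psi(t_k,\sigma_{k-1})=\sigma_k^2<4$. Proposition 2(i) then gives $(\ell_{t_k}(u)-5\eta)^2\le\Delta_k+30\eta^2$. Hence $\ell_{t_k}(u)\le\sqrt{\Delta_k^+}+11\eta\le\bar\rho+32\eta$. ∎

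**Remark 3.** Take $\alpha=1/m$ and $\beta=1/\log m$. The method then has no free parameter, and its error is $(1+o(1))\rho$ with high probability whenever $(\log m)^{3/2}m^{-1/2}\ll\rho/\delta\ll1$.

With $\beta=1$ instead, $\sigma_k^2$ determines $\|e\|^2$ up to $O(\rho^2+\delta^2(\log m)/m)$ when $\rho\le\delta/4$. For Gaussian noise, the variance alone determines $\|e\|^2$ only up to order $\delta^2/\sqrt m$.

For an ill-conditioned operator, a small error in the data space does not by itself control the error on the object. We also need a bound on $\|f\|_1$, and the discrepancy principle provides one. Assume $\|f^\dagger\|_1<\infty$ and define
$$\hat f\in\arg\min\Big\{\|f\|_1:\ \|Af-g\|^2\le\frac{\sigma_k^2}{1-30\eta^2}\Big\}.$$
Put
$$W=\sup\{\|Af-Af^\dagger\|:\ \|f\|_1\le\|f^\dagger\|_1,\ \|Af-g\|\le\delta\},$$
$$\omega(r)=\sup\{\|f-f^\dagger\|:\ \|f\|_1\le\|f^\dagger\|_1,\ \|Af-Af^\dagger\|\le r\}.$$
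Thus $W$ and $\omega(W)$ are the usual error bounds for the discrepancy principle when $\|e\|$ is known exactly.

**Theorem 2.** *On the event of Theorem 1, $\|\hat f\|_1\le\|f^\dagger\|_1$. Under the conditions on $\rho$ and $k$ of Theorem 1(ii),*
$$\|A\hat f-Af^\dagger\|\le5W+27\eta\delta\qquad\text{and}\qquad\|\hat f-f^\dagger\|\le\omega(5W+27\eta\delta).$$

*Proof:* By Theorem 1(i), $f^\dagger$ satisfies the constraint defining $\hat f$. This gives the first claim.

Take $\delta=1$ and put $\Delta=\sigma_k^2/(1-30\eta^2)-1\ge0$. By Theorem 1(ii),
$$\sqrt\Delta\le\sqrt{30/29}\,\big(3\rho+21\eta+\sqrt{30}\,\eta\big)\le4\rho+27\eta .$$
The vector $h=A\hat f-Af^\dagger$ satisfies $\|h\|^2\le2(e,h)+\Delta$. Suppose $h\ne0$ and put $c=2(e,h)/\|h\|^2$. If $c\le0$, then $\|h\|\le\sqrt\Delta$. If $c\ge1$, then $\|A\hat f-g\|\le1$, so $\|h\|\le W$. If $0<c<1$, then $f^\dagger+c(\hat f-f^\dagger)$ is admissible in the definition of $W$, so $c\|h\|\le W$ and $\|h\|^2\le W\|h\|+\Delta$.

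In all cases $\|h\|\le W+\sqrt\Delta$. Finally $\rho\le W$, as the choice $t=\|f^\dagger\|_1$ shows. ∎

**Remark 4.** The vectors $h=Af-Af^\dagger$ in the definition of $W$ satisfy $\|h\|^2\le2(e,h)$. Hence
$$W^2\le4\|f^\dagger\|_1\sup_\gamma|(A\varphi_\gamma,e)|\qquad\text{and}\qquad W\le2\|\Pi e\|,$$
where $\Pi$ is the projection onto the closed cone generated by $K_{\|f^\dagger\|_1}$. These are the quantities behind the "slow" and "fast" rates for the Lasso. The estimate $\hat f$ does not need to know which of them is smaller.

### 2.3. Optimality

We first show that the order of the additive term in (5) cannot be lowered, even if the noise variance is known and a larger constant in front of $\rho$ is accepted.

**Proposition 3.** *Let the noise be standard Gaussian. For all large $m$ there is a matrix $A$ with $m$ rows such that, for every estimator $\hat y$ of the exact data, some object $f^\dagger$ satisfies*
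$$\mathbb P\Big(\rho\le5\ \text{ and }\ \|\hat y-Af^\dagger\|\ge\tfrac15\sqrt{\log m}\Big)\ge\tfrac12 .$$

*Proof:* Let $J=\lceil m^{1/5}\rceil$, $N=m-1-J$, $a=\sqrt{(\log J)/2}$ and $c_j=j^2+4J^2$. Write $\mathbb R^m=\mathbb R\times\mathbb R^J\times\mathbb R^N$, and let $b_1,\dots,b_J$ be the canonical basis of $\mathbb R^J$. The columns of $A$ are the vectors $z_{j,\xi}/c_j$, where
$$z_{j,\xi}=\big(m,\ ab_j,\ (j/J)\xi\big),\qquad1\le j\le J,\quad\xi\in\{\pm N^{-1/2}\}^N .$$
The points $y_i=(m,ab_i,0)$ lie in the range of $A$.

Let $g=y_i+e$ with $e=(e^0,e^1,e^2)$. Put $\xi^*=N^{-1/2}\operatorname{sign}(e^2)$ and $\lambda=(\xi^*,e^2)/(2Ji)$. With probability at least $0.95-o(1)$, we have
$$|e^0|\le2,\qquad\|e^1\|_\infty\le\sqrt{\log m},\qquad\sqrt m/2\le(\xi^*,e^2)\le\sqrt m .$$
For large $m$ this implies $\lambda\ge2a\|e^1\|_\infty$. Define $r=(r^0,e^1,e^2)$ by $mr^0=\lambda(4J^2-i^2)-ae^1_i$. Then $|r^0|\le1$ for large $m$, and
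$$(r,z_{j,\xi})=\lambda(4J^2-i^2)+a(e^1_j-e^1_i)+(j/J)(\xi,e^2).$$
The last term has modulus at most $2\lambda ij$. Consequently
$$0\le(r,z_{j,\xi})\le\lambda c_j-\lambda(j-i)^2+a(e^1_j-e^1_i)\le\lambda c_j ,$$
and $z=z_{i,\xi^*}$ satisfies $(r,z)=\lambda c_i$. Thus $z$ is the projection of $z+r$ onto $\{Af:\|f\|_1\le c_i\}$. Projections are non-expansive, so
$$\rho\le\|g-z-r\|+\|z-y_i\|\le|e^0|+|r^0|+2\le5 .$$

Now let $i$ be uniform on $\{1,\dots,J\}$. The mutual information between $i$ and $g$ satisfies $I\le a^2/2=(\log J)/4$. By Fano's inequality, any guess of $i$ is wrong with probability at least $1-(I+\log2)/\log J\ge\frac34-o(1)$. The points $y_i$ are $a\sqrt2$ apart. For some $i$, therefore, $\|\hat y-y_i\|\ge a/\sqrt2\ge\frac15\sqrt{\log m}$ with probability at least $\frac34-o(1)$. Intersecting the two events completes the proof. ∎

Next we determine how the leading factor must depend on $\rho/\delta$. Here we allow any estimator of $Af^\dagger$, not only those of the form $Af^t$. The factor below was found, for Bayesian denoisers constrained to have zero mean divergence, by Tachella, Davies and Jacques [21]. The lower bound uses the standard device of disguising the object as noise (see [8]).

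**Theorem 3.** *Let the noise be isotropic, let $q\in(0,1)$ be fixed, and let $m\to\infty$.*

*(i) There is a scale-invariant estimator $\hat y$, depending only on $A$, $g$, $v$ and $q$, with the following property. With probability at least $1-1/m$, if $\rho\le q\delta$ then*
$$\|\hat y-Af^\dagger\|\le\frac{\rho}{\sqrt{1-\rho^2/\delta^2}}+o(1)\,\delta ,$$
*where $o(1)$ depends only on $m$ and $q$.*

*(ii) There are matrices $A$ with the following property. Let $\hat y$ be any estimator that does not use $\delta$ and is such that, for $f^\dagger=0$ (where $\rho=0$), $\hat y/\delta\to0$ in probability, uniformly in $\delta$. Then there are objects for which, with $\delta=1$ and with probability tending to one,*
$$\rho\le q+o(1)\qquad\text{and}\qquad\|\hat y-Af^\dagger\|\ge\frac q{\sqrt{1-q^2}}-o(1).$$

*Proof:* (i) Put $c=(1-q)/2$ and $a_t(D)=Q_t(s)/s^2$ with $s=m^{-1/8}D$. We say that $D$ *passes* if some $t$ satisfies $d_t(g)\le D$ and $a_t(D)\le1-c$.

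Let $D_*$ be the first of the numbers $\|g\|,\|g\|/2,\|g\|/4,\dots$ that does not pass. If there is none, we output $g$. Otherwise, let $\hat t$ be the smallest minimiser of $G_t=d_t(g)/(1-a_t(D_*))$ subject to $a_t(D_*)\le1-c$, and put
$$\hat y=g-\frac{g-Af^{\hat t}}{1-a_{\hat t}(D_*)} .$$

We work on $\mathcal E$ with $\alpha=1/m$ and $\delta=1$, and let $t_*$ attain (4). For $D\ge c/4$ and bounded $\ell_t(u)$, the term $E/s^2$ from (13) is $o(1)$, uniformly. By (14), $2\nu/s^2$ lies in $[0,1]$, and it is $1-o(1)$ if $D\le2$. Lemma 4 therefore gives two facts:

- (a) $a_{t_*}(D)\le\rho+o(1)\le1-c$ for all $D\ge c/4$;
- (b) $a_t(D)=w_t(u)+o(1)$, uniformly for $c/4\le D\le2$ and bounded $\ell_t(u)$.

Since $d_{t_*}(g)\le2$, every $D\ge2$ passes, by (a). Since $w_t(u)\ge1-d_t(g)$, no $D\in[c/4,c/2]$ passes, by (b). Also $\|g\|\ge1/2$, by Theorem 1(i) with $\beta=1$ and $k=0$. Hence $c/4\le D_*<2$.

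With $w=w_{t_*}(u)$, we have $d_{t_*}(g)^2=1-2w+\rho^2$, so that
$$(1-w)^2-(1-\rho^2)\,d_{t_*}(g)^2=(w-\rho^2)^2\ge0 .$$
Thus $G_{\hat t}^2\le G_{t_*}^2\le(1-\rho^2)^{-1}+o(1)$. In particular $d_{\hat t}(g)\le G_{\hat t}$ is bounded, and (b) applies to $\hat t$. Expanding the square,
$$\|\hat y-Af^\dagger\|^2=1-2\,\frac{1-w_{\hat t}(u)}{1-a_{\hat t}(D_*)}+G_{\hat t}^2=G_{\hat t}^2-1+o(1)\le\frac{\rho^2}{1-\rho^2}+o(1).$$

(ii) Take as columns of $A$ finitely many unit vectors whose symmetric convex hull contains the ball of radius $1-1/m$. Let $Af^\dagger=Mu'$, where $M=q/\sqrt{1-q^2}$ and $u'$ is an independent uniform unit vector.

Since $(u,u')\to0$, we have $\|q^2g-Mu'\|\to q$ in probability. For $t=q^2\|g\|$, Lemma 2 with $K'$ the ball of radius $t$ gives $\|Af^t-q^2g\|^2\le2\|g\|^2/m$. Hence $\rho\le q+o(1)$.

On the other hand, $g=Mu'+u$ is rotation invariant, so it has the law of pure isotropic noise of a random, bounded level. By hypothesis $\hat y\to0$ in probability, and so $\|\hat y-Mu'\|\to M$. It remains to fix a suitable value of $u'$. ∎

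The factor in Theorem 3 blows up as $\rho/\delta\to1$. Some restriction on $\rho/\delta$ is therefore necessary in Theorem 1.

## 3. Extension to the group square-root Lasso and other penalties

The proof of Theorem 1 uses the $\ell^1$ norm only through the convexity and the nesting of its balls. It also allows us to choose among several penalties at once, for instance among several bases or several partitions into groups.

Let $\Omega_1,\dots,\Omega_P:\mathcal F\to[0,\infty]$ be convex with $\Omega_j(0)=0$, and assume that the sets $\{Af:\Omega_j(f)\le t\}$ are closed. This holds whenever the sublevel sets of $\Omega_j$ are closed and bounded. It covers the penalty of the group square-root Lasso [22] and the nuclear norm. It also holds for polyhedral penalties in finite dimension, such as the discrete anisotropic total variation.

We define $d_{j,t}$, $f^{j,t}$ and $\Psi(j,t,\sigma)$ as in (3), (6) and (7), with the constraint $\Omega_j(f)\le t$. To each family we adjoin the constraint $f=0$ as its smallest member. The iteration (8) now minimises over $(j,t)$, with tolerance $\sigma_k^2/m$, and $\rho$ denotes the infimum of $\|Af^{j,t}-Af^\dagger\|$.

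**Theorem 4.** *Let the noise be isotropic, and assume that*
$$\eta=\frac{C_0}\beta\sqrt{\frac{\log(Pm/\alpha)}m}\le\frac1{30}.$$
*With probability at least $1-\alpha$, conclusion (i) of Theorem 1 holds, and conclusion (ii) holds if $\rho<\delta/4$.*

*Proof:* Apply Lemma 3 to each of the $P$ families with $\alpha/P$ in place of $\alpha$. On the intersection of these events, Lemma 4 and Proposition 2 hold for all $(j,t)$. The constraint $f=0$ again gives $\Psi=\|g\|^2$. The proof of Theorem 1 then applies with any parameter whose error is at most $\delta/4$ in place of the optimal one. We let that error decrease to $\rho$. ∎

## 4. Concluding remarks

A simple example shows why no fixed $\mu$ can satisfy (5), even for a matrix with unit columns. Let $b_1,\dots,b_m$ be the canonical basis and $j=\lfloor m/32\rfloor$. Take the columns
$$b_1,\ \dots,\ b_j\qquad\text{and}\qquad\sqrt{1-m^{-2}}\;b_{j+2}\pm b_{j+1}/m .$$
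Unregularised least squares shows that $\rho\le(32^{-1/2}+o(1))\delta<\delta/4$ with high probability, for every object. A minimiser $f$ of $\Phi_\mu$ satisfies $\Phi_\mu(f)\le\|g\|$, and there are two cases.

- If $\mu\ge2/m$, then $|(Af,b_{j+1})|\le\|f\|_1/m\le\|g\|/2$. The error is unbounded when $Af^\dagger$ is a large multiple of $b_{j+1}$.
- If $\mu<2/m$, take $f^\dagger=0$. The optimality conditions bound each of the first $j$ components of the residual by $2\delta/m$. The error is then at least $(32^{-1/2}-o(1))\delta$, although $\rho=0$.

Theorem 1 shows that the property hoped for in [4], a scale-invariant choice of parameter that needs no noise level, can nevertheless be had for every operator. It is obtained by replacing the residual, in the update of $\sigma_k$, by the corrected residual (7).

The results have limitations. The noise must be isotropic, or be made so by a known whitening. Theorem 1 is an oracle inequality in the data space; in the object space we prove only the comparison with the discrepancy principle in Theorem 2. We do not claim that the threshold $1/4$ or the factor $1+\beta+4\rho/\delta$ is optimal among rules that must return a square-root Lasso solution. Finally, the constants have not been optimised, so (15) requires a very large $m$, and we have not tested the method numerically.

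## References

[1] I. Daubechies, M. Defrise and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57, 2004.

[2] A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 2011.

[3] T. Sun and C.-H. Zhang. Scaled sparse linear regression. *Biometrika* 99, 2012.

[4] P. Boccacci, C. De Mol and I. Loris. An iterative algorithm for the square-root Lasso. arXiv:2503.22523, 2025.

[5] A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24, 1984.

[6] K.-C. Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1986.

[7] Y. Baraud, C. Giraud and S. Huet. Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.

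[8] C. Giraud, S. Huet and N. Verzelen. High-dimensional regression with unknown variance. *Statist. Sci.* 27, 2012.

[9] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.

[10] D. Chetverikov, Z. Liao and V. Chernozhukov. On cross-validated Lasso in high dimensions. *Ann. Statist.* 49, 2021.

[11] P. C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Inf. Inference* 12, 2023.

[12] A. Chaudhuri and Sabyasachi Chatterjee. A cross-validation framework for signal denoising with applications to trend filtering, dyadic CART and beyond. *Ann. Statist.* 51, 2023.

[13] J. Rice. Bandwidth choice for nonparametric regression. *Ann. Statist.* 12, 1984.

[14] L. Breiman. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* 87, 1992.

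[15] J. Ye. On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93, 1998.

[16] S. Ramani, T. Blu and M. Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.* 17, 2008.

[17] N. L. Oliveira, J. Lei and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* 18, 2024.

[18] S. Liu, S. Panigrahi and J. A. Soloff. Cross-validation with antithetic Gaussian randomization. Preprint, 2024.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Sourav Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.

[21] J. Tachella, M. Davies and L. Jacques. UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. *ICLR*, 2025.

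[22] F. Bunea, J. Lederer and Y. She. The group square-root Lasso: theoretical properties and fast algorithms. *IEEE Trans. Inform. Theory* 60, 2014.
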